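# Sampling Regular Top-Weighted Mallows Models and the AP Posterior in Quasi-Polynomial Time at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The Average-Precision (AP) ranking model can be sampled because its items are inserted independently. This independence is lost if the distance is symmetrized, if its weights are perturbed, or if the likelihood is viewed as a function of the unknown center. We give a generative process that does not need it. For every dispersion, the process samples within total variation ε, and approximates the normalizing constant, in time exp(polylog(n/ε)). It applies to weighted inversion costs that stay within a constant factor of a profile between Kendall's and AP, vary smoothly with the observed positions, and increase with each adjacent inversion. It covers the symmetric AP distance, and it extends to Vigna's hyperbolic tau without ties. If the constant factor is replaced by a polynomial one, sampling becomes NP-hard. For data drawn from the AP model with known dispersion, the same process samples the posterior of the center under the uniform prior, for any number of observations. For exact recovery, precision at k and the normalized footrule, this gives quasi-polynomial-time estimators whose risk is within an additive ε of the minimax risk.

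## 1 Introduction

A Mallows model describes a ranking σ of n items as a noisy copy of a center π, with probability proportional to $\exp(-\beta d(\pi,\sigma))$. In the classical model (Mallows 1957), d counts inverted pairs. In search and recommendation, mistakes near the top matter most, and several weighted distances have been designed to reflect this (Yilmaz, Aslam, and Robertson 2008; Kumar and Vassilvitskii 2010; Vigna 2015).

De Stefani, Epasto, Upfal, and Vandin (2016) built a model on one of them, the AP distance. The price of an inversion there depends on a single number, the later of the two positions in π. As a result, the items can be inserted one at a time, independently. Their paper closes by asking for models with the more general costs of Vigna.

Even mild generalizations break the insertion process. Vigna's index and the symmetric AP distance weigh an inversion by its positions in *both* rankings. Kumar and Vassilvitskii give each pair of items its own weight. The same obstacle arises inside the AP model when one tries to reconstruct π, because the likelihood of several observations does not factor as a function of the center.

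When items move only a short distance, dynamic programming gets around the problem. Its running time is exponential in that distance. It therefore fails when β decreases polynomially with n, which includes the range β = Θ(1/n) emphasized by De Stefani et al.

This paper treats all values of β. Its contributions are the following.

- We prove a worst-case sampling theorem for distributions on permutations (Theorem 2). Informally, quasi-polynomial time suffices if items move about λ positions and each pair interacts with strength about 1/λ. The scale λ may grow along the ranking. The interactions may have either sign, depend arbitrarily on the items, and depend smoothly on their positions.
- We deduce a quasi-polynomial generative process and normalization algorithm for all *regular* weighted inversion costs (Definition 2), and for Vigna's hyperbolic tau on rankings without ties (Theorem 3).
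- We show that some bound on the weights is necessary. Sampling is NP-hard for general positive weights, although the most likely ranking is known (Theorem 1).
- We sample the posterior of the AP center in quasi-polynomial time, for data from the model, every known β and every sample size (Theorem 4). This yields estimators within ε of the minimax risk for exact recovery and for bounded itemwise losses (Corollary 1).

The process does not rely on a rapidly mixing Markov chain. It guesses the locations of a few items, uses them to predict twice as many, and repeats. Each doubling halves the squared prediction error, so each doubling has the same polylogarithmic cost in log-probability. This produces a quasi-polynomial list of candidates for every stretch of the ranking, and dynamic programming joins the lists.

Section 2 discusses earlier work. Section 3 defines the models and states the hardness result. Section 4 presents the generative process, Section 5 applies it to reconstruction, and Section 6 concludes. The main proofs are in the appendices.

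## 2 Related Work

Fligner and Verducci (1986) studied the models with independent insertions, of which the AP model is one. Models with a separate weight for each pair are known as biased permutations. Bhakta, Miracle, Randall, and Streib (2013) proved rapid mixing of adjacent transpositions for two structured families, and found positive weights for which that chain is exponentially slow. Theorem 1 extends this obstruction from one chain to all efficient algorithms, under standard complexity assumptions.

Gheissari, Lee, and Vigoda (2025) proved rapid mixing when all weights exceed a positive constant. Greaves and Zhu (2026) bounded the spectral gap under Fill's monotonicity condition. Leake, Lindberg, and Oveis Gharan (2025) gave a local spectral criterion that applies to weighted linear extensions. These results give polynomial time where they apply. Ours is slower, but it allows vanishing weights and needs neither monotonicity of the weight matrix nor a spectral condition. Alimohammadi and Asgari (2025) treat distances that are sums over single items. We know of no earlier subexponential sampler, valid for all β, for the symmetric AP model or for arbitrary pair weights in [β, Kβ] with K a large constant.

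Braverman and Mossel (2009) compute the maximum likelihood center of the Kendall model by localizing the items and then running a dynamic program. Their running time contains a factor $2^{O(1/\beta^2)}$. We also localize first. Vitelli et al. (2018) developed Metropolis–Hastings methods for Mallows posteriors, with asymptotic convergence guarantees. Fan, Wee, and Yang (2026) study local approximation of posteriors for planted matchings.

Several of our tools have precedents.

- Predicting local costs from a guessed sample comes from dense optimization (Arora, Frieze, and Kaplan 2002). Mathieu and Schudy (2008) let the sample grow as the algorithm runs.
- Eldan (2018) approximates mean-field measures by mixtures of product measures. Koehler, Lee, and Risteski (2022) sample approximately low-rank Ising models.
- Dynamic programming over random pools of states is due to Neal (2003).
- Our auxiliary variables, and the analysis by conditioning on one path, follow Andrieu and Roberts (2009) and Andrieu, Doucet, and Holenstein (2010).
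- Lemma 2 is a static form of the comparison with an exclusion process used by Gheissari, Lee, and Vigoda.

## 3 Weighted Inversion Models

Write σ(v) for the position of item v. In this section the center is the identity. A pair u < v is *inverted* if σ(v) < σ(u).

**Definition 1 (Weighted inversion model).** Given functions $w_{uv}:[n]^2\to\mathbb R$, let

$$d(\sigma)=\sum_{u<v\ \text{inverted}} w_{uv}(\sigma(v),\sigma(u)).$$

The model gives σ probability $e^{-d(\sigma)}/Z$. The dispersion is absorbed into the weights.

We write q < p for the two observed positions of an inverted pair. The AP model has

$$w_{uv}=\theta_v,\qquad \theta_k=\frac{c}{k-1},\qquad c=\frac{\beta n}{2}.$$

We set $\theta_1=c$ for convenience. The AP cost is $\sum_k\theta_kV_k$, where $V_k$ counts the items smaller than k that follow k. The $V_k$ are independent, with $\Pr(V_k=r)\propto e^{-\theta_kr}$ for $0\le r<k$ (De Stefani et al. 2016, Theorem 2).

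**Lemma 1.** *Suppose item k precedes item k+1, and z items smaller than k lie between them. Exchanging k and k+1 raises the AP cost by $\theta_{k+1}(1-z/(k-1))$, or by $\theta_2$ if k = 1. The increase lies in $[0,\theta_{k+1}]$.*

*Proof.* The exchange lowers $V_k$ by z, raises $V_{k+1}$ by z+1, and preserves the other $V_j$. ∎

A *profile* is a positive nonincreasing sequence $\tau_k$ such that $k\tau_k$ is nondecreasing. The extremes are Kendall's profile $\tau_k=\beta$ and the AP profile $\tau_k=c/k$. Let Δ denote a forward difference.

**Definition 2 (Regular cost).** A cost is *K-regular* for a profile τ if:

- **(R1)** $|\Delta_q^i\Delta_p^j\,w_{uv}(q,p)|\le K(\tau_v+\tau_p)\,q^{-i}p^{-j}$ for $0\le i+j\le2$.
- **(R2)** Exchanging items u < v in adjacent positions, so that they become inverted, raises d by at least $\tau_v$.

No smoothness in the items is required. Three examples guide the paper.

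1. **Arbitrary pair weights.** Any numbers $w_{uv}\in[\tau_v,K\tau_v]$ define a K-regular cost. This includes the element weights and similarities of Kumar and Vassilvitskii when their ratios are bounded.
2. **Symmetric AP.** The cost $\beta(d_{AP}(\pi,\sigma)+d_{AP}(\sigma,\pi))$ has $w_{uv}(q,p)=\theta_v+\theta_p$. It is O(1)-regular for $\tau_k=c/k$. For (R2), the first distance contributes $\theta_v$, and the second does not decrease, by Lemma 1 applied to $\sigma^{-1}$.
3. **Vigna's hyperbolic tau.** Without ties, this index is an affine function of the cost with $w_{uv}(q,p)=c\,(1/u+1/v+1/q+1/p)$. This cost is not O(1)-regular, but our method covers it too.

**Theorem 1.** *It is NP-hard, under randomized reductions, to sample within total variation 1/4 from a weighted inversion model whose weights are numbers in $[\beta,n^5\beta]$.*

These costs are $n^5$-regular. A sampler with running time $\exp(K^{o(1)}\operatorname{polylog}n)$ would therefore place NP in randomized time $\exp(n^{o(1)})$.

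## 4 Generative Process

Running times count arithmetic operations on reals, exponentials, uniform random draws and evaluations of the given functions.

### 4.1 A general sampling theorem

Consider $\mu(\sigma)=e^{-H(\sigma)}/Z$, where

$$H(\sigma)=\sum_v g_v(\sigma(v))+\sum_{(u,v):\ \sigma(u)<\sigma(v)}W_{uv}(\sigma(u),\sigma(v)).\tag{1}$$

A *scale* is a nondecreasing function $\lambda:[n]\to[1,n]$ with λ(1) = 1 and λ(k)/k nonincreasing. Fix a scale, a number L, and an interval $J_v=[j_v^-,j_v^+]$ for each item. We use four terms.

- A pair u < v is *long* if $v-u\ge L\lambda(v)$.
- Indices a ≤ b are *near* each other if $b-a\le L^2\lambda(b)$.
- An item is *active* if it is near some v with λ(v) > 1.
- A position p is *admissible* for v if it is near v and $j_v^-/L^3\le p\le L^3j_v^+$. These positions form an interval.

**Theorem 2.** *There is an absolute constant C with the following property. Let $0<\varepsilon<1/4$, $K\ge1$ and $L\ge C\log(n/\varepsilon)$. Assume:*

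- **(A1)** *$W_{uv}\equiv0$ for long pairs u < v. With probability at least 1−ε under μ, no long pair is inverted and $\sigma(v)\in J_v$ for all v.*
- **(A2)** *For active v and i = 1, 2, we have $|\Delta^ig_v(p)|\le K\lambda(p)^{-i}$.*
- **(A3)** *For active items u ≠ v that are near each other, and $0\le i+j\le2$,*

$$|\Delta_q^i\Delta_p^jW_{uv}(q,p)|\le K\Big(\frac1{\lambda(\max(u,v))}+\frac1{\lambda(p)}\Big)\lambda(q)^{-i}\lambda(p)^{-j}.$$

*The bounds in (A2) and (A3) are needed only when every position involved is admissible for its item.*

*Then an algorithm given H, λ, K, L and the $J_v$ runs in time $\exp((KL)^C)$ and outputs a sample within total variation 2ε of μ. It also outputs an estimate of Z that has relative error at most 2ε with probability at least 1−ε.*

The process has four steps, which Appendix B specifies in full.

1. Represent a ranking by locations on a fine grid, and split the items into blocks so that only consecutive blocks interact.
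2. For each block, guess the locations of a sparse random set of items in a window around it. Give priority to items that are high in either ranking.
3. Repeatedly double the density of the located set and shrink the window. Draw new locations from conditional laws estimated from the items already located. Stop when the whole block is located.
4. Repeat steps 2 and 3 to obtain a pool of candidates for each block. Choose one candidate per block by dynamic programming, with importance weights.

### 4.2 Application to weighted models

Condition (A1) follows from (R2).

**Lemma 2.** *Let L ≥ 10, and let d satisfy (R2) for a profile τ. With probability at least $1-2n^2e^{-L/40}$, no pair with $v-u\ge L\max(1,1/\tau_v)$ is inverted.*

**Theorem 3.** *For every cost that is K-regular for a given profile, one can sample the model within total variation ε in time*

$$\exp\big((K\log(n/\varepsilon))^{O(1)}\big).$$

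*In the same time one can estimate Z within relative error ε, with probability at least 1−ε. The same holds, with K = 1 in the time bound, for Vigna's hyperbolic cost and every c > 0.*

The running time does not depend on the dispersion.

## 5 Reconstructing the Center Permutation in the AP Model

When β is small, the data may leave the center uncertain. By Lemma 1, the last two items are inverted with probability at least $1/(1+e^{\theta_n})$, which tends to 1/2 when β = Θ(1/n). In particular, the swap bound in Theorem 6 of De Stefani et al. cannot hold as stated in this range, and we do not use it. We ask instead for the full distribution of the center given the data.

**Problem 1 (Posterior sampling).** A center π is chosen uniformly. Given β and N independent samples from the AP model with center π, draw a permutation from the conditional law of π.

**Theorem 4.** *For every β > 0 and N ≥ 1, Problem 1 can be solved in time*

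$$O(Nn^2)+\exp\big((\log(n/\varepsilon))^{O(1)}\big),$$

*with total variation error at most ε in expectation over the data.*

The algorithm first sorts the items by their number of majority defeats. This places the item at position k within about $\max(1,k/(c\sqrt N))$ of its true position, up to logarithmic factors. At that distance, two items interact with strength about $c\sqrt N/k$. This is the balance that Theorem 2 requires.

Call a loss *itemwise* if it has the form $\sum_vf(\hat\pi(v),\pi(v))$ and takes values in [0,1]. Examples are the normalized footrule and one minus precision at k.

**Corollary 1.** *Fix an itemwise loss, or the loss $\mathbf 1\{\hat\pi\ne\pi\}$. For every known β and every N, there is an estimator, computable within the time bound of Theorem 4, whose expected loss at every center is at most the minimax risk plus ε.*

## 6 Conclusion

Independent insertions are not needed to sample a regular top-weighted model in quasi-polynomial time, or to reconstruct the AP center with nearly optimal risk. The exponents in our bounds are large, and the algorithms are not meant for practical use as they stand. We leave open whether polynomial time is possible for constant K. We also leave open rankings with ties, and profiles that decay faster than 1/k.

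## A Proof of Theorem 1

Vertex cover in cubic graphs is NP-hard to approximate within some constant factor greater than one (Alimonti and Kann 2000). Karp's (1972) reduction replaces each vertex v by an arc $v_0\to v_1$, and each edge uv by the arcs $u_1\to v_0$ and $v_1\to u_0$. The minimum feedback arc set then has the size of the minimum vertex cover. Hence there is γ > 0 for which the following is NP-hard: given a loopless digraph with m vertices and total degree at most 4, find an order with at most OPT + γm backward arcs.

**Construction.** For each vertex v create items v′ and v″, together with M left leaves and M right leaves. The center lists all left leaves, then all v′, then all v″, then all right leaves.

For now, use infinite weights to force the left leaves of v before v′, v′ before v″, and v″ before its right leaves. For each arc u → v, give the pair (u′, v″) the weight $w=(8/\gamma)\ln m$. All other weights are zero. Let E count the inverted pairs of weight w.

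Let P be the uniform law on the rankings that obey the forced orders. The model is P reweighted by $e^{-wE}$. We can generate P by drawing 2M+2 independent uniform points for each vertex, giving the two middle points to v′ and v″, and distributing the rest among the leaves. The items v′ are then in uniformly random order. Also, E is at most the number of backward arcs of that order. Therefore

$$\mathbb E_P\,e^{-wE}\ge e^{-w\,\mathrm{OPT}}/m!.$$

It follows that the model gives the event $E>\mathrm{OPT}+\gamma m/2$ probability at most $m!\,e^{-w\gamma m/2}=o(1)$.

**Uncounted arcs.** A backward arc u → v is missed by E only if u′ lies between v′ and v″. Under P, this gap has mean 1/(2M+3), and the point of u′ has density $O(\sqrt M)$. So the event has probability $O(M^{-1/2})$, independently for vertex-disjoint arcs.

Any γm/2 arcs contain γm/14 vertex-disjoint ones, and there are at most 2m arcs in total. In the model, the probability that more than γm/2 arcs are missed is thus at most

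$$m!\,e^{2wm}\,4^m\,\big(O(M^{-1/2})\big)^{\gamma m/14}.$$

This is o(1) when M is a sufficiently large fixed power of m. With probability 1−o(1), the order of the items v′ has at most OPT + γm backward arcs.

**Finite weights.** Let n = m(2M+2). Replace infinite weights by $n^2$ and zero weights by $n^{-3}$. Rankings that violate a forced order have total weight at most $n!\,e^{-n^2}$, while the center has weight 1. The weight of every other ranking changes by a factor of at most $e^{1/n}$. The law changes by o(1), and all weights lie in $[\beta,n^5\beta]$ for $\beta=n^{-3}$. ∎

## B Proof of Theorem 2

Write $a\lesssim b$ for $a\le(KL)^{O(1)}b$. A quantity is *negligible* if it is at most $n^{O(1)}e^{-\Omega(L)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All implied constants are absolute. For C large, each negligible quantity below is less than $\varepsilon^2/100$.

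### B.1 Cells and locations

Put $a_1=1$. Let $a_{s+1}$ be the least j ≤ n with $j-a_s\ge L\lambda(j)$, as long as one exists. The items $a_s$ are the *anchors*. The *cell* $G_s$ consists of $a_s$ and the larger indices up to, but excluding, the next anchor.

The ratio $(j-a_s)/\lambda(j)$ is nondecreasing for $j\ge a_s$. We obtain:

- **(P1)** If $u\le a_s$ and $v\ge a_{s+1}$, the pair is long.
- **(P2)** Every $j\in G_s$ has $j-a_s<L\lambda(j)$. Hence indices at most four cells apart are near, and $\sum_{j\in G_s}1/\lambda(j)\lesssim1$.

Let $D=n^2\lceil e^L\rceil$ and $\Gamma=\{n/D,2n/D,\dots,n\}$. For $x\in\Gamma^n$, let $\sigma_x$ sort the items by their locations $x_v$, breaking ties by index. Put $\nu_0(x)\propto e^{-H(\sigma_x)}$.

Each ranking arises from exactly $\binom Dn$ vectors without ties, and from at most $\binom{D+n-1}n$ vectors in total. Ties therefore have negligible probability. Given that there are none, $\sigma_x$ has law μ, and the set of locations is an independent uniform subset of Γ.

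Call x *balanced* if, for every integer y ≤ n, the number of locations at most y lies between y/2−4L and 2y+4L. By Chernoff bounds, x is balanced w.o.p. If x is balanced, or differs from a balanced vector in one coordinate, then

$$\frac1{9L}\le\frac{\sigma_x(v)}{\lceil x_v\rceil}\le9L\qquad\text{for all }v.\tag{2}$$

Let $\mathcal C$ be the set of vectors x such that every $v\in G_s$ satisfies two conditions:

- v follows $a_{s-1}$ and precedes $a_{s+2}$, when these anchors exist;
- $j_v^-/(9L)\le\lceil x_v\rceil\le9Lj_v^+$.

By (A1), (P1) and (2), $\nu_0(\mathcal C)$ is at least 1−ε minus a negligible quantity. It suffices to sample $\nu=\nu_0(\cdot\mid\mathcal C)$, and to estimate its normalizing sum, with negligible error. Dividing that sum by $\binom Dn$ gives the estimate of Z. Under ν, x is still balanced w.o.p.

On $\mathcal C$, items at least three cells apart are correctly ordered. So for $u\in G_s$,

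$$\sigma_x(u)=a_{\max(1,s-2)}+\#\{u'\text{ within two cells of }u:\ u'\text{ precedes }u\}.\tag{3}$$

In particular, the position of u is within two cells of u. By (A1), every nonzero pair term of H joins items at most two cells apart. Each term and each constraint therefore depends on at most seven consecutive cells.

Group the cells into *blocks* $X_1,\dots,X_m$ of six consecutive cells, the last possibly shorter. Then ν is proportional to a product of computable factors on consecutive pairs of blocks.

Given the anchors, each other item v ranges over an interval $I_v\subseteq\Gamma$. This interval does not depend on the remaining items.

### B.2 Estimating conditional laws

Give item u the importance

$$\rho_u=\frac1{\lambda(u)}+\frac1{\lambda(\lceil x_u\rceil)}.$$

For balanced $x\in\mathcal C$, (P2), (2) and (3) give $\sum_{u\in G_s}\rho_u\lesssim1$ for every cell.

Draw *clocks* $U_u$, uniform on (0,1] and independent of each other and of x. Item u is *exposed at level k* if $U_u\le2^k\rho_u$. At a given level, set $\xi_u=1/\min(1,2^k\rho_u)$ if u is exposed, and $\xi_u=0$ otherwise.

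Fix a balanced $x\in\mathcal C$, and coefficients $|t_u|\le\rho_u$ supported on O(1) cells. The variables $t_u(\xi_u-1)$ are independent, centered and bounded by $2^{-k}$. Their total variance is $\lesssim2^{-k}$. Bernstein's inequality gives, w.o.p.,

$$\Big|\sum_ut_u(\xi_u-1)\Big|\lesssim2^{-k/2}.\tag{4}$$

Let v be a non-anchor with λ(v) > 1. For $y\in I_v$, let $\sigma^y$ be the ranking obtained by moving v to y. Let $\sigma^0$ be this ranking for the leftmost point of $I_v$. Given all other locations, $x_v$ has law proportional to $e^{-\varphi_v(y)}$ on $I_v$, where

$$\varphi_v(y)=H(\sigma^y)-H(\sigma^0)=T_0+\sum_{u\ne v}T_u+\sum_{\{u,u'\}\not\ni v}T_{uu'}.$$

Here $T_0$ is the change in $g_v$. The term $T_u$ is the change in $g_u$ plus the change in the pair term of u and v. The term $T_{uu'}$ is the change in the pair term of u and u′.

The position of u ≠ v falls by one if v passes it, and is otherwise unchanged. So only items within four cells of v contribute, and they are all active. Each term is determined by the locations of its own items, their positions in $\sigma^0$, and $\sigma^0(v)$ and $\sigma^y(v)$.

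Estimate these positions by (3), counting v exactly and counting each other u′ with weight $\xi_{u'}$. Round to the nearest integers that keep all arguments admissible. Substituting the results gives terms $\hat T$. If no such rounding exists, set the term to zero. Define

$$\hat\varphi_{v,k}(y)=\hat T_0+\sum_u\xi_u\hat T_u+\sum_{\{u,u'\}}\xi_u\xi_{u'}\hat T_{uu'}.$$

This uses only $I_v$ and the items other than v, within six cells of v, that are exposed at level k.

**Lemma 3.** *There is a fixed power A of KL with the following property. Let $k_0$ be the least integer with $2^{k_0}\ge100A^2$, and let $k_1=\max(k_0,\lceil\log_2n\rceil)$. W.o.p. over x ∼ ν and the clocks, for all $k_0\le k\le k_1$, all such v and all $y\in I_v$,*

$$|\hat\varphi_{v,k}(y)-\varphi_v(y)|\le\eta_k:=A2^{-k/2}.$$

*Proof.* Fix a balanced $x\in\mathcal C$. By (2), (3) and (P2), all positions in $\sigma^0$ and $\sigma^y$ are admissible. The point y matters only through its order relative to the other items, so we use (4) only polynomially many times.

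*Sizes.* The first factor in (A3) involves the larger index and the later position of a pair. It is therefore $\lesssim\rho_u$ for each member u ≠ v of the pair. A difference in the position of u contributes a factor $1/\lambda(\sigma^0(u))\lesssim\rho_u$. Together with (A2), this gives

$$|T_u|\lesssim\rho_u,\qquad|T_{uu'}|\lesssim\rho_u\rho_{u'}.$$

*Positions.* Every item u′ ≠ v that precedes position p has $1\lesssim\lambda(p)\rho_{u'}$. By (4), the estimate of p has error $\lesssim2^{-k/2}\lambda(p)$. Rounding at most doubles the error, because the true value is one of the candidates. For A large the error is at most p/4, so λ varies by at most a factor of two between p and its estimate.

Applying (A2) and (A3) with one more difference gives

$$|\hat T_0-T_0|\lesssim2^{-k/2},\qquad|\hat T_u-T_u|\lesssim2^{-k/2}\rho_u,\qquad|\hat T_{uu'}-T_{uu'}|\lesssim2^{-k/2}\rho_u\rho_{u'}.$$

By (4), $\sum\xi_u\rho_u\lesssim1$. Replacing every $\hat T$ by T thus changes $\hat\varphi$ by $\lesssim2^{-k/2}$.

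*Sampling.* The error $\sum(\xi_u-1)T_u$ is bounded by (4). The error in the double sum is

$$\sum_u\xi_u\sum_{u'>u}(\xi_{u'}-1)T_{uu'}+\sum_u(\xi_u-1)\sum_{u'>u}T_{uu'}.$$

In the first part, each inner sum is $\lesssim2^{-k/2}\rho_u$ by (4). In the second part, each inner sum is a fixed coefficient of size $\lesssim\rho_u$, so (4) applies again. ∎

### B.3 Exploring a block

Fix a block X. Let $\mathcal W_k$ be the set of items at most $6(k_1-k)$ cells from X. The exploration asks a sequence of questions about x and guesses their answers.

1. It asks for the location of each anchor within two cells of $\mathcal W_{k_0}$, and guesses uniformly in Γ. This fixes the intervals $I_u$ in $\mathcal W_{k_0}$. An empty interval is replaced by Γ.
2. In rounds $k=k_0,\dots,k_1$, it goes through the non-anchors $u\in\mathcal W_k$ that are not yet located. It asks whether u is exposed at level k, and if so, where. The answer is a location or "not yet". An answer is *possible* if it agrees with some point of $I_u$ that earlier answers have not excluded.
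   - In round $k_0$, it guesses among the possible answers, with weight 1 on each location and weight nD on "not yet".
   - In a later round, it draws y from the non-excluded part of $I_u$ with probability proportional to $\exp(-\hat\varphi_{u,k-1}(y))$. It gives the answer that $x_u=y$ would give.

The estimate $\hat\varphi_{u,k-1}$ is available, because $\mathcal W_{k-1}$ extends six cells beyond $\mathcal W_k$. Items with λ(u) = 1 are located in the first round. All of X is located by the last round, since $\rho_u\ge1/n$.

**Lemma 4.** *There is $B=\exp((KL)^{O(1)})$ with the following property. Fix a set Y of items, draw x ∼ ν, and answer every question truthfully. Let $\Pi_Y$ be the product, over the questions about items of Y, of the probability that the exploration would guess the true answer. Then, w.o.p.,*

$$\nu(\text{the answers about }Y\mid x_{[n]\setminus Y})\le B\,\Pi_Y.$$

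*Proof.* The window contains O(log n) cells. By a Chernoff bound, w.o.p. it has $\lesssim2^k$ items exposed at level k, for every k.

The guesses about the anchors and those of round $k_0$ thus contribute at least

$$D^{-O(\log n)}\,e^{-1}\,((n+1)D)^{-(KL)^{O(1)}}=\exp(-(KL)^{O(1)})$$

to $\Pi_Y$. The true probabilities of these answers are at most 1.

Index the later questions about Y by i. Let $\mathcal F_i$ consist of the clocks, the locations outside Y, and all earlier answers. Let $P_i$ be the law of the true answer $\alpha_i$ given $\mathcal F_i$, and let $q_i$ be the guessing law. It remains to bound $\prod_iP_i(\alpha_i)/q_i(\alpha_i)$.

*One question.* Suppose question i concerns u in round k, and put $\eta=\eta_{k-1}\le1/10$. Let $\mathcal A_i$ be the event that $\hat\varphi_{u,k-1}$ is within η of $\varphi_u$ throughout $I_u$. This event does not depend on $x_u$.

Condition further on all locations except $x_u$. On $\mathcal A_i$, the probability of each answer is then within a factor 1 ± 3η of its probability under $q_i$. Averaging preserves this property. So the law $\bar p_i$ of $\alpha_i$ given $\mathcal F_i$ and $\mathcal A_i$ satisfies

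$$|\bar p_i-q_i|\le3\eta\,q_i.$$

If $\mathcal A_i$ has conditional probability zero, set $\bar p_i=q_i$.

Let $h_i$ be the probability under $q_i$ that the answer is a location. The two laws differ on "not yet" by at most $3\eta\min(h_i,1-h_i)$. Therefore

$$\sum_\alpha\frac{\bar p_i(\alpha)^2}{q_i(\alpha)}\le1+18\eta^2h_i.\tag{5}$$

*Removing the conditioning.* Put $b_i=\Pr(\mathcal A_i^c\mid\mathcal F_i)$ and $b_i'=\Pr(\mathcal A_i^c\mid\mathcal F_i,\alpha_i)$. By Lemma 3, both have negligible mean, so w.o.p. $\sum_i(b_i+b_i')\le1/2$. Bayes' rule gives $P_i(\alpha_i)(1-b_i')\le\bar p_i(\alpha_i)$. Hence, w.o.p.,

$$\prod_iP_i(\alpha_i)\le2\prod_i\bar p_i(\alpha_i).$$

Since $\bar p_i\le2q_i$, inequality (5) gives

$$\mathbb E\Big[\frac{\bar p_i(\alpha_i)}{q_i(\alpha_i)}\ \Big|\ \mathcal F_i\Big]\le\exp(18\eta^2h_i+2b_i).$$

Apply Markov's inequality to the resulting supermartingale. W.o.p.,

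$$\log\prod_i\frac{\bar p_i(\alpha_i)}{q_i(\alpha_i)}\le L+1+18\sum_k\eta_{k-1}^2\sum_{i\text{ in round }k}h_i.\tag{6}$$

*Summing a round.* Let $e_i$ indicate that $\alpha_i$ is a location. When $b_i\le1/2$, we have $h_i\le3\,\mathbb E[e_i\mid\mathcal F_i]$. The process $\exp\sum_i(\tfrac12\mathbb E[e_i\mid\mathcal F_i]-e_i)$ is also a supermartingale. So, w.o.p., in each round k,

$$\sum h_i\le6\Big(L+\sum e_i\Big)\lesssim2^k.$$

Since $\eta_{k-1}^2\lesssim2^{-k}$ and there are O(log n) rounds, the right side of (6) is $\lesssim1$. ∎

### B.4 Joining the blocks

**Lemma 5.** *Let $\nu^*(z_1,\dots,z_m)$ be a law on a finite product set. Suppose it is proportional to a product of computable factors on consecutive pairs of coordinates, with normalizing sum $Z^*$. Let $Q_t$ be laws that can be sampled and evaluated, and let $0<\delta\le1$. Suppose that, with probability at least 1−δ over $z\sim\nu^*$,*

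$$\nu^*(z_t)\le B'Q_t(z_t)\quad\text{and}\quad\nu^*(z_t\mid z_s)\le B'Q_t(z_t)\qquad\text{for all }t\text{ and all }s<t.\tag{7}$$

*Then poly(m, B′, 1/δ) operations and calls suffice to sample $\nu^*$ within total variation 2δ, and to compute $\hat Z$ with $\mathbb E|\hat Z/Z^*-1|\le4\sqrt\delta$.*

*Proof.* Draw $M=\lceil mB'/\delta\rceil$ independent candidates from each $Q_t$. A *path* selects one candidate for each t. Give a path with values z the weight

$$\frac{Z^*\nu^*(z)}{\prod_tMQ_t(z_t)}.$$

Dynamic programming computes the total weight $\hat Z$ and draws a path in proportion to its weight. If $\hat Z=0$, output anything.

Call z *good* if it satisfies (7). Let $\mathbb E_z$ denote expectation given that the first candidate in each pool is $z_t$. By symmetry, a good z is output with probability $\nu^*(z)\,\mathbb E_z[Z^*/\hat Z]$.

Group the paths by the set T of pools in which they use the first candidate. The law $\nu^*$ is a Markov chain, so $\nu^*(z_T)$ factors over consecutive elements of T. For good z,

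$$\mathbb E_z\frac{\hat Z}{Z^*}\le\sum_TM^{-|T|}\frac{\nu^*(z_T)}{\prod_{t\in T}Q_t(z_t)}\le\Big(1+\frac{B'}M\Big)^m\le e^\delta.$$

By Jensen's inequality, z is output with probability at least $e^{-\delta}\nu^*(z)$. This proves the sampling claim.

Let $\hat Z_g$ be the weight of the good paths. Then $(1-\delta)Z^*\le\mathbb E\hat Z_g\le\mathbb E\hat Z\le Z^*$. The last display also gives $\mathbb E\hat Z_g^2\le\mathbb E[\hat Z_g\hat Z]\le e^\delta(Z^*)^2$. So $\hat Z_g/Z^*$ has variance at most 4δ, and $\mathbb E|\hat Z/Z^*-1|\le2\delta+2\sqrt\delta$. ∎

An exploration of X returns the locations $x_X$ and the list ω of answers about items outside X. We cannot compute the marginal law of $x_X$, so we enlarge the state before applying Lemma 5.

The probability of $(x_X,\omega)$ factors as $S(x_X,\omega)\,R(\omega\mid x_X)$. Here S is the product of the guessing probabilities for items in X, and R is the product for the other items. To sample $R(\cdot\mid x_X)$, run the exploration with the answers about X forced to agree with $x_X$. If a forced answer is not possible, stop and put S = 0.

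Let $M_0=\lceil e^LB\rceil$. The enlarged state of a block is $z=(x_X,\omega_1,\dots,\omega_{M_0})$. Define $\nu^*$ by drawing x ∼ ν and then drawing all the $\omega_b$ independently from R. This preserves both the chain structure and the normalizing sum.

Define Q as follows. Run one free exploration, put its ω in a uniformly random slot, and fill the other slots from R. Then

$$Q(z)=\bar S\,\prod_bR(\omega_b\mid x_X),\qquad\bar S=\frac1{M_0}\sum_bS(x_X,\omega_b),$$

and this can be computed.

We now verify (7). Let $\omega^*$ be the list of true answers. Lemma 4, applied to X and to its complement, gives w.o.p.

$$\nu(x_X\mid x_{[n]\setminus X})\le B\,S(x_X,\omega^*),\qquad\nu(\omega^*\mid x_X)\le B\,R(\omega^*\mid x_X).$$

A draw from R has a strictly larger value of S than $M_0$ other independent draws with probability at most $1/M_0$. By the second inequality, $\omega^*$ does so with probability at most $B/M_0$ plus a negligible term. So, w.o.p., $S(x_X,\omega^*)\le M_0\bar S$.

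Let X′ be another block, or the empty set. The ratio $\nu(x_X\mid x_{X'})/\nu(x_X\mid x_{[n]\setminus X})$ has mean at most 1, so w.o.p. it is at most $e^L$. Combining these bounds gives

$$\nu(x_X\mid x_{X'})\le e^LBM_0\,\bar S.$$

Multiply by $\prod_bR(\omega_b\mid x_X)$ and take a union bound over X and X′. This proves that (7) holds w.o.p. with $B'=e^LBM_0$.

The algorithm draws the clocks once. By Markov's inequality, for all but a negligible set of clocks, the conditional failure probability is at most a fixed negligible δ with $1/\delta=e^{O(L)}$. Lemma 5 then gives negligible error in time $\exp((KL)^{O(1)})$. ∎

## C Proof of Lemma 2 and Theorem 3

**A bound on interleavings.** An interleaving of two fixed lists corresponds to a Young diagram in a rectangle, with one box for each pair in which an item of the second list precedes an item of the first. Suppose that adding a box always multiplies the probability by at most $e^{-t}$. Then

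$$\Pr(\text{some row or column has length at least }h)\le2ne^{-th}.\tag{8}$$

For the reference law with weight $e^{-t\cdot\text{area}}$, this follows by deleting a row or a column of a given length, which is an injection. Our law has a decreasing density with respect to the reference law. The FKG inequality (Fortuin, Kasteleyn, and Ginibre 1971) states that increasing functions are nonnegatively correlated under a log-supermodular law on a finite distributive lattice. Applied to the reference law, it shows that our law gives every increasing event no more probability. This proves (8).

**Proof of Lemma 2.** Put $h_k=\lfloor L/(10\tau_k)\rfloor$, which is nondecreasing in k. Consider the indices k with $k\tau_k\ge L/2$. They form an upper interval, and they satisfy $h_k\le k/5$.

Let $E_k$ be the event that the diagram of the items at most k, against the items above k, has no row or column longer than $h_k$. For k ≥ n, let $E_k$ be the sure event. On $E_k$, items at most k have positions at most $k+h_k$, and items above k have positions above $k-h_k$.

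On $E_{2k}\cap E_{4k}$, the first min(n, 3k) positions contain every item at most k and no item above 4k. Condition on any contents of the remaining positions for which this containment holds. Condition also on the relative order within each of the two classes.

By (R2), the bound (8) applies with $t=\tau_{\min(n,4k)}\ge\tau_k/4$. Hence

$$\Pr(E_{2k}\cap E_{4k}\setminus E_k)\le2ne^{-L/40}.$$

By considering the largest k for which $E_k$ fails, we see that all the $E_k$ hold with probability at least $1-2n^2e^{-L/40}$.

Now let $v-u\ge L\max(1,1/\tau_v)$, and put $k=v-1-2h_v$. Then $k\ge(u+v)/2$, so k ≥ u and $k\tau_k\ge v\tau_v/2\ge L/2$. The events $E_k$ and $E_{v-1}$ give

$$\sigma(u)\le k+h_v=v-1-h_v<\sigma(v).\qquad∎$$

**Proof of Theorem 3.** Apply Theorem 2 with accuracy ε/2, with L a large multiple of log(n/ε), and with the scale

$$\lambda(k)=\max\big(1,\min(k,1/\tau_k)\big).$$

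Every long pair satisfies the distance condition of Lemma 2.

We first show that near indices a and b satisfy $\tau_a\le2L^2\max(1,\tau_b)$. Only the case a < b and $\tau_a\ge2L^2$ needs an argument. In that case $\lambda(b)\le\max(1,b/(2L^2))$, so $b-a\le\max(L^2,b/2)$ and $b\le2L^2a$. Hence $\tau_b\ge a\tau_a/b\ge\tau_a/(2L^2)$.

If λ(v) > 1, then $\tau_v<1$. Two applications of the bound just proved give

$$\tau_p\le4L^4/\lambda(p)\qquad\text{whenever }p\text{ is near an active item.}\tag{9}$$

*Regular costs.* Take $g_v=0$ and $J_v=[1,n]$. For u < v take $W_{uv}=0$ and $W_{vu}=w_{uv}$. Lemma 2 gives (A1). Conditions (R1) and (9), together with λ(k) ≤ k, give (A3) with constant $4KL^4$.

*Vigna's cost.* For any item v, the number of larger items before it minus the number of smaller items after it equals σ(v)−v. Therefore

$$\sum_{\text{inverted}}\Big(\frac1u-\frac1v\Big)=\sum_v\Big(\frac{\sigma(v)}v-1\Big),\qquad\sum_{\text{inverted}}\Big(\frac1q-\frac1p\Big)=\sum_v\Big(\frac v{\sigma(v)}-1\Big).$$

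Up to a constant, the cost has the form (1) with

$$W_{vu}(q,p)=2c\Big(\frac1v+\frac1p\Big),\quad W_{uv}=0\quad(u<v),\qquad g_v(p)=c\Big(\frac pv+\frac vp\Big).$$

Take $\tau_k=c/k$. Then (A3) follows from (9) as before.

Suppose we invert items u < v that occupy positions k and k+1. The computation of Lemma 1, with weights 1/k, shows that $\sum_{\text{inverted}}1/p$ changes by $(1-z/k)/(k+1)\ge0$ for some z < k. The sum $\sum_vv/\sigma(v)$ also increases. So $\sum_{\text{inverted}}(1/q+1/p)$ does not decrease, and the cost rises by at least c/u + c/v. Thus (R2) holds, and Lemma 2 applies.

Moreover, (8) applies with t = c/v to the items at most v against all the others. Put κ = 1 + L/c. Then σ(v) ≤ κv for all v, w.o.p. The cost is invariant under $\sigma\mapsto\sigma^{-1}$, so also v ≤ κσ(v). This gives (A1) with $J_v=[v/\kappa,\kappa v]$.

Finally, for active v, admissible p and i = 1, 2, we have

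$$|\Delta^ig_v(p)|\le\frac{2c\kappa L^3}{p^i}=\frac{2(c+L)L^3}{p^i}\le\frac{L^{O(1)}}{\lambda(p)^i}$$

by (9). This is (A2). ∎

## D Proof of Theorem 4 and Corollary 1

Let Λ be a large multiple of log(n/ε), and put $L=40\Lambda^3$. In this appendix, $\lesssim$ hides powers of Λ, and negligible means at most $n^{O(1)}e^{-\Omega(\Lambda)}$.

Let A(v,u) be the number of samples in which v precedes u, minus N/2. The posterior is proportional to $e^{-H(\pi)}$, where

$$H(\pi)=\sum_{(u,v):\ \pi(u)<\pi(v)}\theta_{\pi(v)}A(v,u).\tag{10}$$

We show that, w.o.p. over the data, Theorem 2 applies with accuracy ε/4 and $K=\Lambda^{O(1)}$. Its algorithm keeps to its time bound on all inputs, so this proves Theorem 4.

### D.1 Bounds on the data

For now, name the items by their true positions. By Lemma 1, exchanging the labels k and k+1 changes the probability of any event by at most $\theta_{k+1}$. With Hoeffding's inequality, this gives, w.o.p. for all i < j,

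$$|A(j,i)|\le\sqrt{N\Lambda}+N\sum_{k=i+1}^j\theta_k.\tag{11}$$

Put $B_j=\sum_{i<j}A(j,i)$. Its mean $\bar B(j)=N(\mathbb EV_j-(j-1)/2)$ is computable from β. The same two facts give, w.o.p.,

$$|B_j-\bar B(j)|\le j\sqrt{N\Lambda},\qquad|\bar B(j+1)-\bar B(j)|\le Nj\theta_{j+1}=Nc.\tag{12}$$

**The case $c\sqrt N\le L^3$.** Take λ(k) = k, $J_v=[1,n]$, $g_v=0$ and $W_{uv}(q,p)=\theta_pA(v,u)$. There are no long pairs. By (11), $c|A(v,u)|\lesssim1$, which gives (A3). So Theorem 2 applies.

From now on assume that $c\sqrt N>L^3$, and take

$$\lambda(k)=\max\Big(1,\frac k{c\sqrt N}\Big).$$

### D.2 A preliminary order

**Lemma 6.** *W.o.p., whenever $j-i\ge\Lambda^3\lambda(j)$, a strict majority of the samples rank i before j.*

*Proof.* Put $\theta=\theta_j$ and $m=\min(j,1/\theta)$. Note that $\theta\sqrt N(j-i)\ge\Lambda^3$.

Suppose first that $N<\Lambda^2$ or m < 1000. In the latter case θ > 1/1000, because $j>\Lambda^3$. In both cases $j-i\ge\Lambda\max(1,j/c)$. By Lemma 2, one sample inverts the pair with negligible probability. Markov's inequality gives the same conclusion for half of the samples.

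Now suppose that $N\ge\Lambda^2$ and m ≥ 1000. Let $p_k$ be the probability that k precedes j. Lemma 1 gives $p_{j-1}\ge1/2$. For k ≤ j−2, it gives

$$p_k-p_{k+1}=\mathbb E\big[(1-e^{-I})\,\mathbf 1\{k,\ j,\ k+1\text{ appear in this order}\}\big]\ge0,$$

where I is the increase in cost from exchanging k and k+1.

For $j-m/100\le k\le j-2$, consider the event

$$V_k\in[0.4m,0.5m],\qquad V_{k+1}\le0.1m,\qquad V_j\in[0.2m,0.3m].$$

Each of these three independent variables has normalizing sum at most 2m, and gives weight at least 1/e to each value up to m/2. So the event has probability bounded below by an absolute constant.

On this event, just before j is inserted, at most 0.11m items follow k+1 and at least 0.4m items follow k. Thus j lands between k and k+1. Also $z\le V_k\le0.6(k-1)$ in Lemma 1, so I ≥ 0.4θ. Summing over k gives

$$p_i-\tfrac12=\Omega\big(\theta\min(j-i,m)\big).$$

Since $\theta m\sqrt N\ge\min(c,1)\sqrt N\ge\Lambda$, this is $\Omega(\Lambda/\sqrt N)$. Hoeffding's inequality and a union bound finish the proof. ∎

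Sort the items by their number of majority defeats. We use the following consequence of $c\sqrt N>L^3$:

$$|j'-j|\le L\lambda(j')\quad\text{implies}\quad\lambda(j')\le2\lambda(j).$$

On the event of Lemma 6, the number of defeats of item j is within $2\Lambda^3\lambda(j)$ of j−1. The sorted order can then invert i < j only if $j-i\le4\Lambda^3\lambda(j)$. So it places j within $8\Lambda^3\lambda(j)$ of its true position.

Relabel the items by this order. If the true center inverts new labels u < v, then $v-u\le32\Lambda^3\lambda(v)$, so the pair is not long.

Given the data, the true center is a draw from the posterior. The posterior probability of inverting a long pair therefore has negligible mean, and w.o.p. it is at most ε/4. This is the probabilistic part of (A1), with $J_v=[1,n]$.

### D.3 Checking the remaining conditions

Put $b_v=\sum A(v,u)$, where the sum is over the long pairs u < v. Choose a function F with $\Delta F(p)=\Delta\theta_p\,\bar B(p)$, and define

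$$g_v(p)=\theta_pb_v-F(p).$$

For pairs that are not long, in either order, put $W_{uv}(q,p)=\theta_pA(v,u)$. For long pairs u < v, put

$$W_{uv}=0,\qquad W_{vu}(q,p)=(\theta_q+\theta_p)A(u,v).$$

Then (1) equals (10) up to the constant $\sum_pF(p)$.

Write a ≈ b if $|a-b|\lesssim\lambda(\min(a,b))$. This relation can be composed a bounded number of times. It holds for near indices, and between the label of an item and its true position.

An active item is near an index larger than $c\sqrt N$. So if v is active and p ≈ v, then

$$\theta_p\sqrt N\lesssim1/\lambda(p).\tag{13}$$

By (11) and (13), $|A(v,u)|\lesssim\sqrt N$ whenever v is active and u is near v. Together with (13) and $|\Delta^i\theta_p|=O(\theta_p/p^i)$, this gives (A3).

For (A2), let v be active, with true position j, and let p be near v. The sums $b_v$ and $B_j$ differ only in items near v, because the true center inverts no long pair. There are $\lesssim p$ such items, and each contributes $\lesssim\sqrt N$. By (12) and (13),

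$$|b_v-\bar B(p)|\lesssim p\sqrt N+Nc\,\lambda(p)\lesssim p\sqrt N.$$

Since $\Delta g_v(p)=\Delta\theta_p\,(b_v-\bar B(p))$, we obtain

$$|\Delta g_v(p)|\lesssim\frac{c\sqrt N}p\lesssim\frac1{\lambda(p)},\qquad|\Delta^2g_v(p)|\lesssim\frac{c\sqrt N}{p^2}+\frac{c^2N}{p^2}\lesssim\frac1{\lambda(p)^2}.$$

This is (A2). Computing A takes time $O(Nn^2)$, and Theorem 4 follows. ∎

### D.4 Proof of Corollary 1

Run the sampler independently $T=O(\varepsilon^{-2}n\log(n/\varepsilon))$ times, with accuracy ε/4. Return a permutation that minimizes the average loss against the T outputs. For an itemwise loss, this is an assignment problem. For exact recovery, it is the most frequent output.

By Hoeffding's inequality and a union bound over the n! candidates, with probability at least 1−ε/4 all these averages are within ε/8 of their expectations under the sampler. The risk under the uniform prior is therefore at most the Bayes risk plus ε. The Bayes risk is at most the minimax risk.

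Finally, relabel the items uniformly at random before running the estimator, and undo the relabeling afterwards. The model and the loss are invariant under relabeling. So the risk at every center equals the risk under the uniform prior. ∎
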